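# Balanced Midpoint Trees: What the Smoothing Loss Forces an Actor to Generate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Midpoint trees build paths by applying a learned midpoint predictor recursively. Their training loss contains a smoothing term, which asks that the midpoint of the two quarter points be the original midpoint. We determine what this identity forces by itself, with no metric and no critic. Under a Lipschitz condition, it holds near the diagonal exactly when short generated paths have no corners, and these paths then solve a second-order differential equation. For $C^2$ predictors, this is the geodesic equation of an affine connection. The latter conclusion fails in class $C^{1,1}$, and it is stable in class $C^r$, $r\ge3$, with the optimal exponent $1-2/r$. On the line, we obtain Aumann's 1935 theorem on balanced means with $C^2$ in place of analyticity.

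## 1 Introduction

A map $\pi:M\times M\to M$ generates waypoints between two points if its value is repeatedly inserted between neighbors. In the midpoint tree framework of Kasaura (2024), this map, called the actor, is trained together with a critic that estimates distances. The soundness theorems of that paper rest on equations coupling the two. The learning algorithm (§5.1 there) also uses a smoothing loss, which plays no part in those theorems. For a deterministic actor and a critic that vanishes exactly on the diagonal, this loss is zero when

$$\pi\big(\pi(x,m),\pi(m,y)\big)=m,\qquad m:=\pi(x,y).\tag{1}$$

We ask which actors satisfy (1). The identity mentions no metric and compares only five waypoints on one path, so one might expect it to be a weak constraint. We show that for $C^2$ actors it already forces the generated paths to be geodesics. The only local freedom is the choice of an affine connection.

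Midpoint maps of Finsler metrics are usually not $C^2$ on the diagonal, so we also classify the solutions in a wider class that contains them. There, (1) has additional solutions, whose behavior is periodic in the logarithm of the scale. One further identity removes exactly these. Writing $\gamma_{x,y}(t)$ for the waypoint at time $t$, it reads

$$\pi\big(\gamma_{x,y}(1/8),\gamma_{x,y}(7/8)\big)=\gamma_{x,y}(1/2).\tag{2}$$

Table 1 lists the main conclusions. The terms are defined in §3.

| Actor | Assumed identities | Conclusion near the diagonal |
|---|---|---|
| regular | (1) | paths solve a second-order equation that determines $\pi$ |
| strongly regular | (1) | midpoint map of a locally Lipschitz dyadic spray |
| strongly regular | (1) and (2) | midpoint map of a locally Lipschitz spray |
| $C^2$, generating paths | (1) | midpoint map of an affine connection |
| regular and $C^r$, $r\ge3$ | (1) up to $\varepsilon$ | within $O(\varepsilon^{1-2/r})$ of such a map |

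*Table 1: What the identities force.*

For Finsler metrics we also obtain a soundness result that needs neither critic iteration nor continuity of the actor (§4.6).

## 2 Related Works

### 2.1 Balanced Means

For means on an interval, (1) is called the *balancing property*, or Aumann's equation. It holds for every quasi-arithmetic mean $f^{-1}((f(x)+f(y))/2)$, where $f$ is continuous and strictly monotone. Aumann proved the converse for symmetric analytic means (1935) and for Cauchy means (1937). Berrone (2015) treated continuously differentiable means under a variant of the equation involving weighting procedures. For these three papers we rely on the accounts of Kiss (2021) and Kiss and Nagy (2024), who prove the converse for Matkowski means and their multivariate analogues.

Corollary 9 proves the converse for all strict $C^2$ means, with no assumption of symmetry or special form. Kiss and Nagy list as open whether a continuous, symmetric, strict, balanced mean can fail to be quasi-arithmetic. Example 1 gives such a mean of two variables in class $C^{1,1}$. A merely continuous counterexample is sometimes attributed to Aumann (1937), so it is the regularity of our example that we claim as new.

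### 2.2 Midpoint Maps and Geodesics

Midpoint trees modify the sub-goal trees of Jurgenson et al. (2020). They are also nonlinear subdivision schemes, and Lemma 1 is a simple case of the proximity method of Wallner and Dyn (2005). Rumpf and Wirth (2015) prove convergence to geodesics for discrete paths that minimize an energy.

The closest geometric results start from a whole family of curves $\mathcal M(x,y,t)$ in which *every* subarc again belongs to the family. Under smoothness assumptions on the family, Klapka (1997) characterizes geodesics of linear connections in this way, and Shen (2026, Theorem 2.2) characterizes geodesics of reversible sprays. Shen also recovers a given spray from its midpoint map by a limit similar to (7), and notes that smoothness across the diagonal makes the spray affine. Kock (2011) relates infinitesimal midpoint formation to connections.

We assume only a binary operation and one or two identities. Differentiability of the curves and consistency of their subarcs are conclusions.

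## 3 Preliminaries and Notation

In §3.1, we define the classes of actors. In §3.2, we define the differential equations that describe them. Throughout, $M$ is a smooth manifold without boundary, and $C^{1,1}$ means differentiable with locally Lipschitz derivative.

### 3.1 Actors

An *actor* is a map $\pi:M\times M\to M$, not necessarily continuous, with $\pi(x,x)=x$. Define $\gamma_{x,y}$ on the dyadic rationals of $[0,1]$ by $\gamma_{x,y}(0)=x$, $\gamma_{x,y}(1)=y$, and
$$\gamma_{x,y}(t)=\pi\big(\gamma_{x,y}(t-2^{-n}),\gamma_{x,y}(t+2^{-n})\big)$$
for odd multiples $t$ of $2^{-n}$. The pair $(x,y)$ *generates a path* if $\gamma_{x,y}$ extends continuously to $[0,1]$. The actor is *balanced* at $(x,y)$ if (1) holds there.

A statement holds for *close pairs* if every point has a neighborhood $W$ such that it holds on $W\times W$. It holds for *short curves* if every point has a chart and a $\delta>0$ such that it holds for all $\delta$-Lipschitz curves from $[0,1]$ into the $\delta$-ball about that point. The *subarc* of $\gamma$ on $[a,b]$ is the curve $s\mapsto\gamma(a+s(b-a))$.

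In a chart, put $R(x,y):=\pi(x,y)-(x+y)/2$. We call $\pi$ *regular* if every point has a coordinate ball and a constant $K$ such that, on this ball,

$$|R(x,y)-R(x',y')|\le K\max\{|x-y|,|x'-y'|\}\max\{|x-x'|,|y-y'|\}.\tag{3}$$

Equivalently, $\pi$ is locally Lipschitz near the diagonal, and both partial derivatives are $I/2+O(|x-y|)$ almost everywhere. This condition is independent of the chart. It holds for every $C^{1,1}$ actor with $\partial_2\pi(x,x)=I/2$. Taking $x'=y'=x$ gives

$$|R(x,y)|\le K|x-y|^2.\tag{4}$$

We call $\pi$ *strongly regular* if the balls can be chosen so that also

$$|R(x+u,y+u)-R(x,y)|\le K|x-y|^2|u|.\tag{5}$$

With $m=\pi(x,y)$, $a=\pi(x,m)$ and $b=\pi(m,y)$, the *balancing defect* is $B(x,y):=\pi(a,b)-m$. Substituting the definition of $R$ gives

$$2B(x,y)=R(x,m)+2R(a,b)+R(m,y)-R(x,y).\tag{6}$$

### 3.2 Sprays

A *dyadic spray* is given in each chart by a possibly partially defined function $S(x,v)$ with $S(x,2v)=4S(x,v)$. Under a coordinate change $\phi$, it must transform as an acceleration:
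$$\tilde S(\phi(x),D\phi(x)v)=D\phi(x)S(x,v)+D^2\phi(x)(v,v).$$
A *solution* is a $C^{1,1}$ curve such that, for almost every $t$, the value $S(\gamma(t),\dot\gamma(t))$ is defined and equals $\ddot\gamma(t)$. Subarcs of solutions on intervals of length $2^{-n}$ are solutions. If close pairs are joined by unique short solutions, their values at time $1/2$ define the *midpoint map* of $S$.

We call $S$ a *spray* if it is defined everywhere and $S(x,\lambda v)=\lambda^2S(x,v)$ for all $\lambda>0$. A torsion-free affine connection gives the spray $-\Gamma_x(v,v)$. A Finsler metric $F$, with $L=F^2/2$, gives the locally Lipschitz spray
$$S_F=L_{vv}^{-1}(L_x-L_{vx}v),\qquad S_F(x,0)=0.$$
Its solutions are the constant-speed geodesics, and short ones are minimizing (Bao et al., 2000).

For a regular actor, set

$$S_h(x,v):=-2h^{-2}R(x-hv,x+hv),\qquad S_\pi:=\lim_{n\to\infty}S_{2^{-n}},\tag{7}$$

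wherever the limit exists. Then $S_\pi$ is a dyadic spray. The scaling rule follows from $S_h(x,2v)=4S_{2h}(x,v)$. For the transformation rule, put $w=D\phi(x)v$ and $Q=D^2\phi(x)(v,v)$. By (4) and Taylor's formula,
$$\tilde R\big(\phi(x-hv),\phi(x+hv)\big)=D\phi(x)R(x-hv,x+hv)-h^2Q/2+O(h^3).$$
By (3), replacing the arguments on the left by $\phi(x)-hw$ and $\phi(x)+hw$ changes the value by $O(h^3)$.

## 4 Theoretical Results

In §4.1, we prove an inequality that transfers information from fine scales to coarse ones. We use it to derive the differential equation in §4.2 and the classification in §4.3. We treat $C^2$ actors in §4.4, nonzero loss in §4.5, and Finsler metrics in §4.6.

### 4.1 Comparison of Scales

**Lemma 1.** *If (4) holds locally, then close pairs generate paths, and $\gamma_{x,y}$ is $2|x-y|$-Lipschitz.*

*Proof.* Let $\rho=|x-y|$ satisfy $K\rho\le1/12$, and let $\rho_n$ be the longest step at depth $n$. By (4), $\rho_{n+1}\le\frac12\rho_n(1+2K\rho_n)$. Induction gives
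$$2^n\rho_n\le\rho\prod_{k<n}(1+4K\rho2^{-k})\le\rho\exp(8K\rho)\le2\rho.$$
The same induction keeps all waypoints within $2\rho$ of $x$, hence inside the coordinate ball. ∎

**Lemma 2.** *If $\pi$ is balanced at all pairs of waypoints of $\gamma=\gamma_{x,y}$, then*
$$\gamma(t)=\pi\big(\gamma(t-2^{-n}),\gamma(t+2^{-n})\big)\quad\text{for all }t\in2^{-n}\mathbb Z\cap(0,1).$$

*Proof.* We use induction on $n$. For odd multiples of $2^{-n}$, this is the definition. For even multiples, apply (1) to the pair $\gamma(t-2^{1-n}),\gamma(t+2^{1-n})$, which $\pi$ maps to $\gamma(t)$ by the induction hypothesis. ∎

For any curve $\gamma$ in a chart, define
$$e_h(t):=\big|\pi(\gamma(t-h),\gamma(t+h))-\gamma(t)\big|,\qquad h\le t\le1-h.$$

**Lemma 3.** *Let $\pi$ be regular and $\gamma$ short. For $2h\le t\le1-2h$,*
$$e_{2h}(t)\le(1+4h)\Big(e_h(t-h)+2e_h(t)+e_h(t+h)+2\big|B(\gamma(t-2h),\gamma(t+2h))\big|\Big).$$

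*Proof.* We may assume that $\gamma$ is $\ell$-Lipschitz with $K\ell\le1/12$. For $j=0,\dots,4$, put
$$p_j=\gamma(t+(j-2)h),\qquad q_j=\gamma_{p_0,p_4}(j/4),\qquad u_j=p_j-q_j.$$
Then $u_0=u_4=0$ and $|u_2|=e_{2h}(t)$. For $j=1,2,3$, let $w_j=u_j-(u_{j-1}+u_{j+1})/2$. Solving for the $u_j$ gives
$$u_2=w_1+2w_2+w_3,\qquad u_1=w_1+u_2/2,\qquad u_3=w_3+u_2/2.$$
With $W=|w_1|+2|w_2|+|w_3|$, we get $|u_2|\le W$ and $\max_j|u_j|\le3W/2$.

On the other hand,
$$w_j=[p_j-\pi(p_{j-1},p_{j+1})]-[q_j-\pi(q_{j-1},q_{j+1})]+[R(p_{j-1},p_{j+1})-R(q_{j-1},q_{j+1})].$$
The first bracket has norm $e_h(t+(j-2)h)$. The second vanishes for $j=1,3$ and has norm $|B(p_0,p_4)|$ for $j=2$. In the third, both pairs are at distance at most $4\ell h$, by Lemma 1. By (3), its norm is therefore at most $6K\ell hW\le hW/2$.

Hence $W\le E+2hW$, where $E$ is the large parenthesis in the statement. Since $h\le1/4$, we have $(1-2h)^{-1}\le1+4h$. ∎

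The weights $1,2,1$ sum to $4$, and $\prod_{n\ge2}(1+4\cdot2^{-n})\le\exp(2)$. For a balanced actor, errors of size $o(h^2)$ at fine scales therefore leave no error at coarse scales.

### 4.2 Differential Equation

The following proposition shows that (1) is exactly the condition for the absence of corners.

**Proposition 4.** *For a regular actor, the following are equivalent.*

*(a) $\pi$ is balanced at close pairs.*

*(b) For close pairs, $\gamma_{x,y}$ is differentiable at $1/2$.*

*(c) For close pairs, $\gamma_{x,y}$ is a solution of $S_\pi$.*

*If these hold, every short solution of $S_\pi$ is the path generated by its endpoints. In particular, $S_\pi$ determines $\pi$ on close pairs. If $\pi$ is balanced at all pairs, every generated path is a solution, however far apart its endpoints are.*

*Proof.* Assume (a) in Steps 1–5. In Steps 1–3, $\gamma$ is generated by a close pair and is $\ell$-Lipschitz.

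*Step 1: $\gamma$ is $C^{1,1}$.* Let $h=2^{-n}$. By Lemma 2 and (4), at interior points of the grid $h\mathbb Z$,
$$|\gamma(t+h)-2\gamma(t)+\gamma(t-h)|=2|R(\gamma(t-h),\gamma(t+h))|\le8K\ell^2h^2.$$
Interpolate the difference quotients $(\gamma(t+h)-\gamma(t))/h$ linearly between grid points, and extend by a constant on the last interval. These functions are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a Lipschitz function $g$, and Riemann sums give $\gamma(t)=\gamma(0)+\int_0^tg$.

*Step 2: $e_{2^{-k}}\equiv0$ for all $k\ge1$.* By Lemma 2, $e_{2^{-n}}$ vanishes on the grid $2^{-n}\mathbb Z$. By Lemma 3 with $B=0$, so does $e_{2^{-k}}$ for each $k\le n$. Let $n\to\infty$ and use continuity.

*Step 3: (c) holds.* Every $C^{1,1}$ curve satisfies $\gamma(t\pm h)=\gamma(t)\pm h\dot\gamma(t)+O(h^2)$. Thus (3) gives, uniformly in $t$,

$$\frac{2e_h(t)}{h^2}=\left|\frac{\gamma(t+h)-2\gamma(t)+\gamma(t-h)}{h^2}-S_h(\gamma(t),\dot\gamma(t))\right|+O(h).\tag{8}$$

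Wherever $\dot\gamma$ is differentiable, the quotient on the right tends to $\ddot\gamma(t)$. By Step 2, the limit defining $S_\pi$ exists there and equals $\ddot\gamma(t)$.

*Step 4: short solutions are generated.* Now let $\gamma$ be any short solution. By (8) and (4), the functions $4^ne_{2^{-n}}$ are uniformly bounded and tend to zero almost everywhere. Hence
$$a_n:=4^n\int_{2^{-n}}^{1-2^{-n}}e_{2^{-n}}(t)\,dt\longrightarrow0.$$
Integrating Lemma 3 gives $a_{n-1}\le(1+4\cdot2^{-n})a_n$, so every $a_n$ is zero. By continuity, $e_{2^{-n}}\equiv0$ for $n\ge2$. One more application of Lemma 3 gives $e_{1/2}(1/2)=0$. Thus $\gamma$ obeys the recursion defining $\gamma_{\gamma(0),\gamma(1)}$.

If two regular actors satisfy (a) and have the same dyadic spray, the short paths of one are therefore generated by the other.

*Step 5: distant endpoints.* Suppose that $\pi$ is balanced everywhere and that $(x,y)$ generates a path $\gamma$. By Lemma 2, the subarc on $[(j-1)2^{-n},(j+1)2^{-n}]$ is generated by its endpoints. For large $n$, compactness and uniform continuity allow us to apply (c) to all these subarcs. The intervals overlap and their length is a power of two, so $\gamma$ is a solution.

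*Step 6: (b) implies (a).* Since (c) clearly implies (b), this completes the proof. We use two facts about points near a fixed point of $M$.

First, the right derivative of $\gamma_{m,b}$ at $0$, if it exists, determines $b$. This is the estimate behind Koenigs's linearization. Put $b_n=\gamma_{m,b}(2^{-n})$, $b_n'=\gamma_{m,b'}(2^{-n})$ and $\rho=\max\{|b-m|,|b'-m|\}$. Lemma 1 and (3) give
$$|b_{n+1}-b'_{n+1}|\ge\tfrac12(1-4K\rho2^{-n})|b_n-b_n'|.$$
Hence $2^n|b_n-b_n'|\ge(1-8K\rho)|b-b'|$. If the right derivatives agree, the left side tends to zero, so $b=b'$.

Second, given $a$ and $m$, there is $b'$ with $\pi(a,b')=m$ and $|b'-a|\le3|m-a|$. Indeed, if $18K|m-a|\le1$, then $b'\mapsto2m-a-2R(a,b')$ is a contraction of this closed ball into itself.

Now let $m=\pi(x,y)$, $a=\pi(x,m)$ and $b=\pi(m,y)$, and choose $b'$ as above. By (b) for $(x,y)$, the left derivative of $\gamma_{a,m}$ at $1$ equals the right derivative of $\gamma_{m,b}$ at $0$. By (b) for $(a,b')$, it also equals the right derivative of $\gamma_{m,b'}$ at $0$. Thus $b=b'$, which is (1). ∎

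### 4.3 Classification

In this subsection, we identify actors that agree on close pairs.

**Proposition 5.** *The map $\pi\mapsto S_\pi$ is a bijection from strongly regular actors that are balanced at close pairs to everywhere defined, locally Lipschitz dyadic sprays. Its inverse sends $S$ to its midpoint map.*

See Appendix A.1 for the proof. In particular, midpoint maps of Finsler metrics are strongly regular.

Identity (1) only tests rescaling of time by $2$. Identity (2) adds rescaling by $3$, and this is enough.

**Proposition 6.** *If a regular actor satisfies (1) and (2) for close pairs, then, for close pairs,*
$$\pi\big(\gamma_{x,y}(s),\gamma_{x,y}(t)\big)=\gamma_{x,y}\big(\tfrac{s+t}2\big)\qquad(0\le s\le t\le1).$$
*Under the bijection of Proposition 5, the actors satisfying (2) for close pairs correspond exactly to sprays.*

*Proof.* Let $\mathcal G$ be the set of short curves, near a fixed point, that are generated by their endpoints. By Step 2 above, a short curve lies in $\mathcal G$ if and only if $e_{2^{-n}}\equiv0$ for all $n\ge1$. Hence $\mathcal G$ is closed under taking subarcs on intervals of length $2^{-n}$. Repeated use of Lemma 3 also shows that, for $h'=2^{-k}h$,

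$$e_{h'}=0\text{ on }[t-h+h',\,t+h-h']\quad\Longrightarrow\quad e_h(t)=0.\tag{9}$$

Let $\gamma\in\mathcal G$ and $h=2^{-n}\le1/8$. Applying (2) to the subarc on $[t-4h,t+4h]$ gives $e_{3h}=0$ on $[4h,1-4h]$. For $t\in(3h,1-3h)$ and sufficiently small $h'=2^{-k}h$,
$$[t-3h+3h',\,t+3h-3h']\subseteq[4h',1-4h'].$$
Thus (9) and continuity give $e_{3h}\equiv0$. It follows that $\mathcal G$ is closed under taking subarcs on intervals of length $3/4$.

Iterating this and using (9) again, we get $e_h\equiv0$ for all $h=2^i3^j\le1/2$ with integers $i$ and $j\ge0$. These numbers are dense in $(0,1/2]$, because $\log_23$ is irrational. Continuity proves the first assertion.

Suppose now that $\pi$ is also strongly regular. For small $v$, take a short solution with $\gamma(0)=x$ and $\dot\gamma(0)=v$. It lies in $\mathcal G$ by Proposition 4. By the first assertion, so does $t\mapsto\gamma(\lambda t)$ for $0<\lambda\le1$. Both curves are $C^2$ solutions, so $S_\pi(x,\lambda v)=\lambda^2S_\pi(x,v)$. Dyadic scaling extends this to all $v$ and all $\lambda>0$.

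Conversely, every subarc of a solution of a spray is a solution, which gives (2). ∎

### 4.4 Twice Differentiable Case

For a $C^2$ actor, regularity need not be assumed. It follows from the existence of paths.

**Lemma 7.** *Let $\pi$ be $C^1$ near the diagonal and balanced at close pairs. If close pairs generate paths, then $\partial_1\pi(z,z)=\partial_2\pi(z,z)=I/2$ for every $z$.*

See Appendix A.2 for the proof.

**Proposition 8.** *Let $\pi$ be $C^2$ near the diagonal and balanced at close pairs, and suppose that close pairs generate paths. Then $\pi$ agrees on close pairs with the midpoint map of a unique continuous torsion-free affine connection, given by*

$$\Gamma_x(v,v)=\frac{d^2}{dh^2}\Big|_{h=0}\pi(x-hv,x+hv).\tag{10}$$

*In particular, $\pi(x,y)=\pi(y,x)$ for close pairs. If $\pi$ is balanced at all pairs, every generated path is an affinely parametrized geodesic of $\Gamma$.*

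*Proof.* By Lemma 7, $\pi$ is regular. Taylor's formula in (7) gives $S_\pi(x,v)=-\Gamma_x(v,v)$ everywhere. This is quadratic in $v$ with continuous coefficients. The transformation rule of §3.2 says that the corresponding symmetric bilinear maps form a connection.

By Proposition 4, the short geodesics of $\Gamma$ are exactly the short generated paths. In particular, they are determined by their endpoints, although $\Gamma$ need not be Lipschitz. The same proposition gives the last assertion. The reverse of a geodesic is a geodesic, which gives symmetry.

For uniqueness, Peano's theorem provides a short geodesic of $\Gamma$ with any given small initial velocity. It is generated by $\pi$, so it is a geodesic of every continuous connection with midpoint map $\pi$. Comparing initial accelerations shows that the connections agree. ∎

An actor on an interval is a *strict mean* if $\pi(x,y)$ lies strictly between $x$ and $y$ whenever $x\ne y$.

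**Corollary 9.** *A continuous, balanced, strict mean on an open interval that is $C^2$ near the diagonal is quasi-arithmetic.*

*Proof.* Fix $x,y$ and $\eta>0$. By compactness, there is $\kappa>0$ such that every step of length at least $\eta$ between $x$ and $y$ splits into two steps, each shorter by at least $\kappa$. Steps never grow, so the longest step tends to zero. Since $\gamma_{x,y}$ is monotone, it extends continuously.

By Proposition 8, it solves $\ddot\gamma=-\Gamma(\gamma)\dot\gamma^2$. Choose $f$ with $f'>0$ and $f''=\Gamma f'$. Then $f\circ\gamma$ is affine, so $f(\pi(x,y))=(f(x)+f(y))/2$. ∎

### 4.5 Nonzero Loss

Training makes the defect small rather than zero. The next proposition bounds the resulting error.

**Proposition 10.** *Let $r\ge3$ be an integer and let $U\subset\mathbb R^d$ be the unit ball. For each $N$, there are $\delta,\Lambda>0$, depending only on $d,r,N$, with the following property. Suppose that $\pi:U\times U\to\mathbb R^d$ satisfies*
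$$\|\pi\|_{C^r}\le N,\qquad\pi(x,x)=x,\qquad\partial_2\pi(x,x)=I/2,$$
*and that $|B|\le\varepsilon$ wherever $B$ is defined. Let $\mu$ be the midpoint map of the connection (10). Then*
$$|\pi(x,y)-\mu(x,y)|\le\Lambda\,\varepsilon^{1-2/r}|x-y|^2\qquad(|x|,|y|\le\delta).$$

See Appendix A.3 for the proof, and Example 3 for the optimality of the exponent.

**Remark.** Since $\mu$ is symmetric, $|\pi(x,y)-\pi(y,x)|\le2\Lambda\varepsilon^{1-2/r}|x-y|^2$. The algorithm of Kasaura (2024) drops its symmetry loss for asymmetric metrics. For actors with bounded $C^r$ norm, the smoothing loss still imposes approximate symmetry near the diagonal.

### 4.6 Finsler Case

Let $M\subseteq\mathbb R^d$ be open and carry a Finsler metric $F$. The iteration of Kasaura (2024, §§4.3–4.4) starts from the cost $C(x,y)=F(x,y-x)$ and the actor
$$\pi_0(x,y)\in\operatorname*{arg\,min}_z\big(C(x,z)^2+C(z,y)^2\big).$$
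For the purpose of obtaining geodesics, (1) can replace all later rounds of that iteration.

**Proposition 11.** *Let $\pi$ be any actor that is balanced at all pairs. Suppose that $\pi(x,y)-\pi_0(x,y)=o(|x-y|^2)$ locally uniformly as $|x-y|\to0$. Then every generated path is a constant-speed geodesic of $F$. Close pairs generate paths, and for them $\pi(x,y)$ is the true midpoint.*

See Appendix A.4 for the proof.

**Remark.** We cannot replace $o$ by $O$, because the arithmetic mean on a convex domain satisfies the weaker condition for every $F$. Distant pairs need not generate paths: on Euclidean space, the actor that returns the midpoint when $|x-y|\le1$ and returns $x$ otherwise is balanced. We also do not claim that long geodesics are minimizing. Excluding jumps and choosing a shortest route remain tasks for the critic.

## 5 Examples

The first example shows that $C^2$ cannot be weakened to $C^{1,1}$ in §4.4. The second shows what the additional solutions look like in the plane. The third concerns the exponent in §4.5. Fix $\omega>0$ such that $s\mapsto\sin(\omega s)$ has period $\log2$.

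**Example 1.** *There is a balanced mean on $\mathbb R$ that is symmetric, strictly increasing in each variable, of class $C^{1,1}$, and real analytic off the diagonal, but not quasi-arithmetic.*

Let $S(v)=v^2\sin(\omega\log|v|)$ and $S(0)=0$. This is an even $C^{1,1}$ dyadic spray. Let $\varphi_t$ be the flow of $\dot v=S(v)$. Since $S$ vanishes at $\pm2^k$ for all $k\in\mathbb Z$, the flow is complete and $\varphi_t(v)/v\in[1/2,2]$ for $v\neq0$. Also,
$$\partial_v\varphi_t(v)=\exp\int_0^tS'(\varphi_s(v))\,ds>0.$$
Therefore
$$P(v):=\int_0^{1/2}\varphi_t(v)\,dt,\qquad Q(v):=P(v)-P(-v)$$
are increasing $C^{1,1}$ diffeomorphisms of $\mathbb R$ that fix $0$ and are analytic away from it.

As $S$ is even, $\varphi_{-t}(v)=-\varphi_t(-v)$. The solution with position $m$ and velocity $v$ at time $1/2$ thus has endpoints $m+P(-v)$ and $m+P(v)$. Hence every pair is joined by exactly one solution, and its value at time $1/2$ is
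$$\pi(x,y)=y-P(v),\qquad v=Q^{-1}(y-x).$$
This map is symmetric and has the stated regularity. Its partial derivatives are $P'(v)/Q'(v)$ and $P'(-v)/Q'(v)$, which are positive. It is balanced, because the subarcs on $[0,\frac12]$, $[\frac14,\frac34]$ and $[\frac12,1]$ are solutions.

If $\pi$ were quasi-arithmetic with generator $f$, every $f\circ\gamma_{x,y}$ would be affine. Since $S(1)=0$, we have $\gamma_{0,1}(t)=t$, so $f$ would be affine on $[0,1]$. All solutions inside $[0,1]$ would then be affine. But $S(v)\ne0$ for arbitrarily small $v$.

**Example 2.** In the plane, let $J$ be the rotation by a right angle, and apply Proposition 5 to $S(v)=\sin(\omega\log|v|)\,|v|Jv$. A short generated path of length $s$ has constant speed and constant signed curvature $\sin(\omega\log s)$. The smoothing loss vanishes on close pairs, and the waypoints are equally spaced at every depth. Yet the path bends left or right according to the fractional part of $\log_2s$.

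**Example 3.** *For large $N$, the exponent in Proposition 10 cannot be increased, even if $\mu$ may be any symmetric map.*

It suffices to take $d=1$, since we can use the arithmetic mean in the other coordinates. Let $0<h\le1$, and put
$$\kappa=h^{r-2},\qquad g(v)=\kappa^{-1}\log\cosh(\kappa v).$$
The mean $\nu(c-v,c+v)=c+\operatorname{sgn}(v)g(v)$ is quasi-arithmetic with generator $\exp(\kappa x)$ on increasing pairs and $\exp(-\kappa x)$ on decreasing pairs. It is therefore balanced; such means appear in Kiss (2021).

Choose a smooth odd function $\chi$ with $|\chi|\le1$ and $\chi=1$ on $[1,\infty)$. For $|v|<1$, put
$$\pi(c-v,c+v)=c+\chi(v/h)g(v).$$
For $|v|\le h$, the $k$-th derivative of the last term is $O(\kappa h^{2-k})$, which is bounded for $k\le r$. For $|v|\ge h$, it is $\pm g^{(k)}$, which is also bounded. Thus $\|\pi\|_{C^r}$ is bounded independently of $h$.

Since $|R(c-v,c+v)|\le\kappa v^2/2\le|v|/2$, the three inner pairs in (6) have half-lengths between $|v|/4$ and $|v|$. If $|v|\ge4h$, then $\pi=\nu$ on all four pairs, so $B=0$. Otherwise, (6) gives $B=O(\kappa h^2)$. We may therefore take $\varepsilon$ to be a constant times $h^r$.

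For fixed $v\ne0$, however,
$$|\pi(-v,v)-\pi(v,-v)|\sim h^{r-2}v^2\qquad(h\to0),$$
which has order $\varepsilon^{1-2/r}$.

## 6 Conclusion and Future Work

For regular actors, the smoothing identity is locally equivalent to the absence of corners, and it forces the generated paths to solve a second-order equation. For $C^2$ actors, it characterizes the midpoint maps of affine connections. In the strongly regular class, which contains Finsler midpoint maps, two identities characterize the midpoint maps of sprays.

The following questions remain.

- ReLU networks are piecewise affine and generally not regular, so our classification concerns their possible limits. A stability estimate for the networks themselves, with the defect measured in mean square, would be closer to practice.
- Identity (2) could be added to the training loss. We have run no experiments, and we do not know whether solutions like Example 2 occur in training.
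- We have not classified the balanced actors that are merely continuous.

## Appendix A Proofs

### A.1 Proof of Proposition 5

Let $\pi$ be strongly regular and balanced at close pairs. Apply (6) to the pair $(x-hv,x+hv)$. By (4), each of the three inner pairs differs by $O(h^2)$ from a translate of $(x-hv/2,x+hv/2)$ by $O(h)$. Hence (3) and (5) give
$$R(x-hv,x+hv)=4R(x-hv/2,x+hv/2)+O(h^3).$$
That is, $S_h=S_{h/2}+O(h)$ locally uniformly, so $S_\pi$ exists everywhere. By (3) and (5), the functions $S_h$ are locally Lipschitz uniformly in $h$, and so $S_\pi$ is locally Lipschitz. Injectivity is part of Proposition 4.

For surjectivity, let $S$ be a locally Lipschitz dyadic spray. Then $S(x,0)=0$. Rescaling velocities by a power of two shows that, locally in $x$ and for $|v|,|v'|\le2\rho\le1$,

$$|S(x,v)-S(x',v')|=O\big(\rho^2|x-x'|+\rho|v-v'|\big).\tag{11}$$

Let $G:C^0\to C^1$ be the bounded operator that solves $\ddot w=f$ with $w(0)=w(1)=0$. Put $l(t)=(1-t)x+ty$. The curve $l+w$ is a solution from $x$ to $y$ exactly when $w$ is a fixed point of
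$$\Phi_{x,y}(w):=G\big[S(l+w,\,y-x+\dot w)\big].$$
By (11), there is $\rho_0>0$ such that, for $|x-y|\le\rho\le\rho_0$, this map sends $\{\|w\|_{C^1}\le\rho\}$ into itself with Lipschitz constant at most $1/2$. Thus close pairs are joined by a unique short solution, and it is $2|x-y|$-Lipschitz.

To define $\pi$ independently of charts, fix an auxiliary Riemannian metric. If there is a unique solution from $x$ to $y$ with least maximal speed, let $\pi(x,y)$ be its value at time $1/2$. Otherwise put $\pi(x,y)=x$. For close pairs, this selects the short solution, so $R(x,y)=w(1/2)$.

By (11), $\Phi_{x,y}(w)$ is $O(\rho)$-Lipschitz in $(x,y)$, and it is $O(\rho^2)$-Lipschitz under a common translation of $x$ and $y$. The fixed point inherits both bounds, which are (3) and (5). The subarcs on $[0,\frac12]$, $[\frac14,\frac34]$ and $[\frac12,1]$ are short solutions, so uniqueness gives (1).

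Finally, take the endpoints $x-hv$ and $x+hv$ with $h=2^{-n}$. Then $\|w\|_{C^1}=O(h^2)$, and
$$h^{-2}\ddot w=S(l+w,\,2v+\dot w/h)\longrightarrow4S(x,v)$$
uniformly. Since $G[1](1/2)=-1/8$, we obtain $h^{-2}w(1/2)\to-S(x,v)/2$. Thus $S_\pi=S$. ∎

### A.2 Proof of Lemma 7

Let $A=\partial_2\pi(z,z)$, so that $\partial_1\pi(z,z)=I-A$. Differentiating (1) in $y$ at $(z,z)$ gives
$$(I-A)A^2+A(2A-A^2)=A,$$
that is, $A(2A-I)(A-I)=0$. Hence $A$ is diagonalizable with eigenvalues in $\{0,\frac12,1\}$, and $P:=2A^2-A$ is the projection onto the eigenspace for $1$. For a Euclidean norm in which the eigenspaces are orthogonal, $|Av|\le(|v|+|Pv|)/2$.

Put $T(y)=\pi(z,y)$ and $\xi(y)=y-T(y)$. Let $m=T(y)$, $a=T(m)$, $b=\pi(m,y)$ and $\xi=\xi(y)$. Since $\pi$ is $C^1$, as $y\to z$,
$$\xi(m)=m-a=\pi(z,y)-\pi(z,m)=A\xi+o(|\xi|),$$
$$b-m=\pi(m,y)-\pi(m,m)=A\xi+o(|\xi|).$$
By (1),
$$0=\pi(a,b)-\pi(m,m)=-(I-A)A\xi+A^2\xi+o(|\xi|)=P\xi+o(|\xi|).$$
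Consequently, $|\xi(T(y))|\le\frac34|\xi(y)|$ on a ball about $z$.

Suppose that $Av=v$ for a unit vector $v$, and take $y=z+sv$ with small $s>0$. Then $\xi(y)=o(s)$. By induction, all iterates $T^n(y)$ stay within $4|\xi(y)|=o(s)$ of $y$, so they do not converge to $z$. But $T^n(y)=\gamma_{z,y}(2^{-n})$, which contradicts the continuity of this path.

Thus $1$ is not an eigenvalue of $A$. The actor $(x,y)\mapsto\pi(y,x)$ satisfies the same assumptions, so $1$ is not an eigenvalue of $I-A$ either. Hence $A=I/2$. ∎

### A.3 Proof of Proposition 10

All constants below depend only on $d,r,N$. We may assume $\varepsilon>0$. The actor is regular, and $B$ has bounded $C^r$ norm on a fixed ball about $(0,0)$.

We first improve the bound on $B$ near the diagonal. Let $\rho=|x-y|$. For $p,q$ within $O(\rho)$ of $x$, Taylor's formula gives
$$R(p,q)=\tfrac18\Gamma_x(q-p,q-p)+O(\rho^3).$$
The three inner pairs in (6) have differences $(y-x)/2+O(\rho^2)$. The quadratic terms therefore cancel, and $B(x,y)=O(\rho^3)$. Thus $B(x,\cdot)$ and its first two derivatives vanish at $x$.

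We use the interpolation inequality on a ball (Nirenberg, 1959):
$$\|B\|_{C^3}\le\text{const}\cdot\|B\|_{C^0}^{1-3/r}\|B\|_{C^r}^{3/r}.$$
Together with Taylor's formula, it gives
$$|B(x,y)|\le\beta(|x-y|),\qquad\beta(s):=\Lambda_1\min\{\varepsilon,\ \varepsilon^{1-3/r}s^3\}.$$

The connection $\Gamma$ has bounded $C^1$ norm. For $x\ne y$ in a fixed small ball, Appendix A.1 provides a short geodesic $\gamma$ from $x$ to $y$ that is $\ell$-Lipschitz, where $\ell=2|x-y|$. For this curve, put $b_n=4^n\sup_te_{2^{-n}}(t)$. Since $\gamma$ is $C^2$ and $S_h\to-\Gamma$ locally uniformly, (8) gives $b_n\to0$.

With $s_n=4\ell2^{-n}$, Lemma 3 yields
$$b_{n-1}\le(1+4\cdot2^{-n})\big(b_n+8\ell^2\beta(s_n)/s_n^2\big)\qquad(n\ge2).$$
Therefore
$$4|\pi(x,y)-\mu(x,y)|=b_1\le8\exp(2)\Lambda_1\ell^2\sum_{n\ge2}\min\{\varepsilon s_n^{-2},\ \varepsilon^{1-3/r}s_n\}.$$
Use the first bound when $s_n\ge\varepsilon^{1/r}$ and the second otherwise. Both geometric sums are $O(\varepsilon^{1-2/r})$. ∎

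### A.4 Proof of Proposition 11

We first expand $\pi_0$. Write $x=c-\rho u$, $y=c+\rho u$ and $z=c+\rho w$, where $|u|=1$ and $c$ ranges over a compact set. The objective defining $\pi_0$ is $2\rho^2E(w)$, with
$$E(w)=L(c-\rho u,\,u+w)+L(c+\rho w,\,u-w).$$
The first term shows that $\{E\le E(0)\}$ is uniformly bounded, so minimizers exist for small $\rho$. For $\rho=0$, strict convexity of $L(c,\cdot)$ makes $w=0$ the only minimizer. By compactness, minimizers tend to $0$ uniformly as $\rho\to0$.

Near $w=0$, the function $E$ is smooth. At a minimizer,
$$0=\nabla E(w)=2L_{vv}w+\rho(L_x-L_{vx}u)+O(\rho^2+|w|^2),$$
with the derivatives of $L$ evaluated at $(c,u)$. Since $L_{vv}$ is positive definite, $w=-\rho S_F(c,u)/2+O(\rho^2)$. By the assumption on $\pi$, it follows that

$$R(c-v,c+v)=-\tfrac12S_F(c,v)+o(|v|^2)\tag{12}$$

locally uniformly.

In particular, (4) holds for close pairs. Lemma 1 and Step 1 of Proposition 4 use no other regularity, so a close pair generates a short $C^{1,1}$ path $\gamma$. By Lemma 2 and (12), uniformly over interior points of the grid $h\mathbb Z$ with $h=2^{-n}$,
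$$\gamma(t+h)-2\gamma(t)+\gamma(t-h)=h^2S_F(\gamma(t),\dot\gamma(t))+o(h^2).$$
Divide by $h$, sum between dyadic rationals $a<b$, and let $n\to\infty$. This gives
$$\dot\gamma(b)-\dot\gamma(a)=\int_a^bS_F(\gamma,\dot\gamma)\,dt.$$
Thus $\gamma$ is a constant-speed geodesic. It is short and hence minimizing, so $\gamma(1/2)$ is the midpoint. Step 5 of Proposition 4, with $S_F$ in place of $S_\pi$, shows that every generated path is a geodesic. ∎

## References

- G. Aumann. Aufbau von Mittelwerten mehrerer Argumente II (Analytische Mittelwerte). *Math. Ann.* 111:713–730, 1935.
- G. Aumann. Vollkommene Funktionalmittel und gewisse Kegelschnitteigenschaften. *J. Reine Angew. Math.* 176:49–55, 1937.
- D. Bao, S.-S. Chern, and Z. Shen. *An Introduction to Riemann–Finsler Geometry*. Springer, 2000.
- L. R. Berrone. The Aumann functional equation for general weighting procedures. *Aequationes Math.* 89:1051–1073, 2015.
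- T. Jurgenson, O. Avner, E. Groshev, and A. Tamar. Sub-goal trees: a framework for goal-based reinforcement learning. *ICML*, 2020.
- K. Kasaura. Generation of geodesics with actor-critic reinforcement learning to predict midpoints. arXiv:2407.01991, 2024.
- T. Kiss. On the balancing property of Matkowski means. *Aequationes Math.* 95:75–89, 2021.
- T. Kiss and G. Nagy. On the $\sigma$-balancing property of multivariate generalized quasi-arithmetic means. arXiv:2405.08583, 2024.
- L. Klapka. The functional definition of geodesics. arXiv:dg-ga/9712007, 1997.
- A. Kock. Affine connections, midpoint formation, and point reflection. *Theoret. Comput. Sci.* 412, 2011.
- L. Nirenberg. On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13, 1959.
- M. Rumpf and B. Wirth. Variational time discretization of geodesic calculus. *IMA J. Numer. Anal.* 35, 2015.
- Z. Shen. Mixing functions and curvatures of sprays. arXiv:2612.31000, 2026.
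- J. Wallner and N. Dyn. Convergence and $C^1$ analysis of subdivision schemes on manifolds by proximity. *Comput. Aided Geom. Design* 22, 2005.
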